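# Central Limit Theorems for Conditional Markov Chains with Gaussian Observations and Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which observation processes make the conditional Central Limit Theorem for Conditional Markov Chains hold for every choice of feature functions. Ergodic Gaussian processes are shown to have this property whenever their correlations at large lags are bounded away from one in absolute value. Neither moments of the features nor decay of the correlations is needed, but ergodicity alone is not enough. The proof rests on a new inequality for Gaussian projections, which implies that such a process enters every Borel set of positive probability at a time with finite moments of all orders. For general ergodic observations, a necessary and sufficient condition is given.

## 1 INTRODUCTION

A Conditional Markov Chain describes the latent states of a linear-chain Conditional Random Field (Lafferty et al., 2001) given an infinite sequence of observations. Sinn and Chen (2013) proved that its additive functionals are asymptotically normal conditional on the observations. They assume an exponential moment of the features and, to obtain the rate $\sqrt n$, a Hoeffding inequality for the observations. For Gaussian observations, the first assumption already fails for a quadratic feature with a large weight, and the second fails under long memory.

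Both assumptions guard against the same danger: large features can freeze the latent state, and persistent observations can keep the features large. This paper asks whether Gaussian observations can actually break the theorem in this way. More generally, for which observations does it hold *whatever the features are*?

The closest results concern Markov chains in random environments (Cogburn, 1991). Kifer (1998) and Auer (2026) prove conditional limit theorems under integrability conditions on return times or random mixing times. Such conditions cannot simply be dropped (Dragičević et al., 2023). Explicit sufficient conditions rely on mixing of the environment (Hafouta, 2023; Hafouta and Williams, 2025). In particular, Hafouta (2026) needs no tail condition on the transition kernels if the environment is upper $\psi$-mixing and the functional has more than two moments. Standard long-memory Gaussian processes are not even strongly mixing.

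Our main result covers every ergodic Gaussian process whose correlations at large lags stay away from $\pm1$. It allows arbitrary features and square-integrable functionals. The main step is to show that the probability of avoiding a Borel set of positive measure for $n$ steps decays faster than every power of $n$. Newell and Rosenblatt (1962) proved this for a half-line when the correlations tend to zero. Sharper half-line estimates are known for nonnegative correlations (Dembo and Mukherjee, 2017) and for spectra with an absolutely continuous part (Feldheim et al., 2021). These works use comparison inequalities or extract an independent component from the process. Neither tool is available for general sets and singular spectra.

Section 2 fixes the framework. Section 3 proves the Gaussian inequality, the main theorem and a criterion for general observations. Section 4 justifies variance estimation by resampling under the same assumptions. Section 5 constructs an ergodic Gaussian counterexample, and Section 6 concludes.

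## 2 CONDITIONAL MARKOV CHAINS

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$, and the latent states $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ in a finite set $\mathcal Y$. All functions are measurable. A subscript $\boldsymbol X$ denotes conditioning on $\boldsymbol X$. Given features $\boldsymbol f$ and weights $\boldsymbol\lambda$, put $m(x,i,j)=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j))$. We assume throughout:

**(A1)** The features and weights take finite values.

**(A2)** $\boldsymbol X$ is stationary and ergodic.

**Definition.** A *finite chain* on $[s,t]$ is a law proportional to
$$a(y_s)\prod_{r=s+1}^t m(X_r,y_{r-1},y_r)\;b(y_t),$$
where $a,b$ are positive vectors. The Conditional Markov Chain is the limit of these laws for $a=b=(1,\dots,1)$ as $s\to-\infty$ and $t\to\infty$.

**Properties.** Let
$$\phi(x)=\min_{i,j,k,l}\frac{m(x,i,k)\,m(x,j,l)}{m(x,j,k)\,m(x,i,l)}\in(0,1],\qquad \Delta_{s,t}=\prod_{s<r\le t}(1-\phi(X_r)).$$
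By the ergodic theorem, almost surely $\Delta_{s,t}$ decays exponentially as $t\to\infty$ or $s\to-\infty$. The following facts are standard.

**Proposition 1.** *(i) Two finite chains on $[s,t]$ with the same $b$ can be coupled so that, for each $r$, they differ on $[r,t]$ with probability at most $\Delta_{s,r}$. If they have the same $a$, the same holds with $[s,r]$ and $\Delta_{r,t}$.*

*(ii) Almost surely the limit defining $\boldsymbol Y$ exists, and its restriction to each interval is a finite chain.*

*(iii) For $s\le t$ and $v:\mathcal Y\to\mathbb R$, we have $|\mathbb E_{\boldsymbol X}[v(Y_t)\mid Y_s]-\mathbb E_{\boldsymbol X}v(Y_t)|\le2\max|v|\,\Delta_{s,t}$.*

*Proof.* The forward transition matrix $P$ at step $r$ does not depend on $a$, and arises from $m(X_r,\cdot,\cdot)$ by scaling rows and columns. Hence $P_{ik}=\sum_lP_{ik}P_{jl}\ge\phi(X_r)P_{jk}$. Two copies can therefore be merged at this step with probability at least $\phi(X_r)$. The same argument applies backwards, which proves (i).

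The restriction of a finite chain to an interior interval $[s,t]$ is a finite chain whose boundary vectors have ratios bounded in terms of $X_s$ and $X_{t+1}$. By (i), the marginals on any fixed window form a Cauchy sequence. This gives (ii), and the coupling gives (iii). □

The pair $(\boldsymbol X,\boldsymbol Y)$ is stationary by construction.

## 3 CENTRAL LIMIT THEOREMS

For $g:\mathcal X\times\mathcal Y\to\mathbb R$, write
$$S_n=\sum_{t=1}^ng(X_t,Y_t),\qquad \sigma_n^2(\boldsymbol X)=\operatorname{Var}_{\boldsymbol X}(S_n),\qquad G_t=\max_y|g(X_t,y)|.$$

### 3.1 An Inequality for Gaussian Projections

We write $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

**Theorem 1.** *Given $d\in\mathbb N$, $\rho,\alpha\in(0,1)$ and $K\ge1$, there are $\epsilon>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $\Pi_1,\dots,\Pi_n$ be orthogonal projections of rank $d$ in any $\mathbb R^N$ such that*
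$$\|\Pi_i\Pi_j\|\le\rho\quad(i\ne j),\qquad \Big\|\frac1n\sum_{i=1}^n\Pi_i\Big\|\le\epsilon .$$
*If $Z$ is standard Gaussian and the Borel sets $A_i$ satisfy $\mathbb P(\Pi_iZ\in A_i)\ge\alpha$, then*
$$\mathbb P(\Pi_iZ\notin A_i\text{ for all }i)\le n^{-K}.$$

The proof conditions a Brownian motion on the event in question, which gives it a drift of controlled energy (Föllmer, 1985; Lehec, 2013). For each $i$, a martingale weight then cancels this drift on the range $H_i$ of $\Pi_i$. The weights must not concentrate along any direction. As in stochastic localization (Eldan, 2013), we control this through the trace of a matrix function. Two lemmas prepare the construction.

Put
$$\delta=\frac{1-\rho}4,\qquad \ell=\frac{\log n}{4\log(1+\delta^{-1/2})}\le\frac{\log n}4.$$
For $w\in[0,2n^{-1/2}]^n$, $u\in\mathbb R^N$ and $\mu>0$, define
$$R=\sum_iw_i\Pi_i,\qquad \Gamma=\sum_iw_i|\Pi_iu|^2\,\Pi_i,\qquad L=(I+\Gamma/\mu)^{-1}.$$
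Since $L$ is positive definite, there is a unique $\xi_i\in H_i$ with $\Pi_iL\xi_i=-\Pi_iu$. The vector $\psi_i=L\xi_i$ is a smooth function of $(w,u,\mu)$, and
$$\Pi_i(u+\psi_i)=0.\tag{1}$$

**Lemma 1.** *Suppose $d\langle u,Ru\rangle\le\ell\mu$, and let $\omega=2n^{-1/4}(1+\ell)^2|u|^2$. Then $C=\sum_iw_i\psi_i\psi_i^T$ satisfies*
$$\|C\|\le\mu/\delta^2+\omega,\qquad \operatorname{tr}C\le4\ell\mu/\delta^2+\omega .$$

*Proof.* We have $\operatorname{tr}\Gamma=d\langle u,Ru\rangle\le\ell\mu$. So the span $V$ of the eigenvectors of $\Gamma$ with eigenvalue above $\mu$ has dimension at most $\ell$. Call $i$ *bad* if $H_i$ contains a unit vector $v_i$ within distance $\sqrt\delta$ of $V$, and *good* otherwise.

Distinct bad indices satisfy $|v_i-v_j|^2\ge2(1-\rho)=8\delta$. The projections of $v_i$ and $v_j$ onto $V$ are therefore at least $2\sqrt\delta$ apart. Comparing volumes in $V$ shows that there are at most $(1+\delta^{-1/2})^\ell=n^{1/4}$ bad indices.

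For every $i$, we have $\langle\xi_i,L\xi_i\rangle\le|\xi_i|\,|\Pi_iu|$. Since $(1+\ell)^{-1}I\preceq L\preceq I$, this gives $|\psi_i|\le(1+\ell)|u|$. Thus the bad indices contribute at most $\omega$ to the trace and to the norm.

For good $i$, we have $\langle\xi_i,L\xi_i\rangle\ge\delta|\xi_i|^2/2$, because $L\succeq I/2$ on $V^\perp$. Hence $|\xi_i|\le2|\Pi_iu|/\delta$. Using $\xi_i\xi_i^T\preceq|\xi_i|^2\Pi_i$, we get
$$\sum_{i\text{ good}}w_i\psi_i\psi_i^T\preceq4\delta^{-2}L\Gamma L.$$
Finally, an eigenvalue $x$ of $\Gamma$ corresponds to the eigenvalue $x/(1+x/\mu)^2\le\min(x,\mu/4)$ of $L\Gamma L$. □

**Lemma 2.** *For $\theta>0$ and $R\succeq0$, let $\Psi(\theta,R)=\theta^2\operatorname{tr}(e^{R/\theta}-I)$. If $a\ge0$ and the symmetric matrices $\Lambda_k$ satisfy $\sum_k\Lambda_k^2\preceq aR$, then*
$$a\,\partial_\theta\Psi+\frac12\sum_k\partial_R^2\Psi[\Lambda_k,\Lambda_k]\le27a\operatorname{tr}R .$$

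*Proof.* Work in an eigenbasis of $R/\theta$, with eigenvalues $y_j\ge0$. Reading the quotient as $e^{y_i}$ when $y_i=y_j$, we have
$$\partial_R^2\Psi[\Lambda,\Lambda]=\sum_{i,j}\frac{e^{y_i}-e^{y_j}}{y_i-y_j}\Lambda_{ij}^2\le\sum_{i,j}\frac{e^{y_i}+e^{y_j}}2\Lambda_{ij}^2=\operatorname{tr}(e^{R/\theta}\Lambda^2).$$
Also $\partial_\theta\Psi=\theta\sum_j[2(e^{y_j}-1)-y_je^{y_j}]$. The left side of the claim is thus at most
$$a\theta\sum_j\Big[2(e^{y_j}-1)-\tfrac12y_je^{y_j}\Big].$$
The bracket is negative for $y_j\ge4$. For $y_j\le4$ it is at most $(e^4-1)y_j/2\le27y_j$. □

*Proof of Theorem 1.* Let $c=6d/\delta^2$ and $\eta=\alpha/(120d)$. Since $\ell/\log n$ is constant, we can choose $\epsilon\in(0,\eta)$ independently of $n$ such that
$$\frac\ell c\log\frac{\log\epsilon}{\log\eta}\ge\frac{3K\log n}\eta.\tag{2}$$
Then choose $n_0$ such that, for $n\ge n_0$,
$$\ell\ge1,\qquad 2n^{-1/4}(1+\ell)^2\le\frac{c\epsilon}{2\ell}.\tag{3}$$
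Suppose that $A_0=\{z:\Pi_iz\notin A_i\text{ for all }i\}$ has Gaussian measure greater than $n^{-K}$.

*Step 1: Conditioning.* Let $(Z_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^N$, and let $\mathbb Q=\mathbb P(\,\cdot\mid Z_1\in A_0)$. For $t<1$, the functions
$$p_0(t,z)=\mathbb P(z+Z_{1-t}\in A_0),\qquad p_i(t,z)=\mathbb P(\Pi_i(z+Z_{1-t})\in A_i)$$
are smooth, positive solutions of the backward heat equation. Put $u_t=\nabla\log p_0(t,Z_t)$. By Girsanov's theorem, $B_t=Z_t-\int_0^tu_s\,ds$ is a $\mathbb Q$-Brownian motion on $[0,1)$. Itô's formula gives
$$d\log p_0(t,Z_t)=\langle u_t,dB_t\rangle+\tfrac12|u_t|^2dt.$$
Since $\log p_0\le0$, localization yields $\mathbb E_{\mathbb Q}\int_0^1|u_t|^2dt\le2K\log n$. Hence $U_t=\int_0^t(1+|u_s|^2)\,ds$ satisfies
$$\mathbb E_{\mathbb Q}U_1\le3K\log n.\tag{4}$$
From now on we work under $\mathbb Q$.

*Step 2: The weights.* Define
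$$\theta_t=\epsilon^{\exp(-cU_t/\ell)},\qquad\text{so that}\qquad \dot\theta_t=\frac c\ell(1+|u_t|^2)\,\theta_t\log\frac1{\theta_t},$$
and put $\mu_t=\delta^2\dot\theta_t/2$. With $\chi_i=\min(1,2-\sqrt n\,w_i)$, consider the system
$$dw_i=w_i\chi_i\langle\psi_i(w,u_t,\mu_t),dB_t\rangle,\qquad w_i(0)=1/n .$$
On the cube $[0,2n^{-1/2}]^n$, the coefficients are Lipschitz in $w$, with a constant that is pathwise locally bounded for $t<1$. The $i$th coefficient vanishes when $w_i\in\{0,2n^{-1/2}\}$. So there is a solution on $[0,1)$ that stays in the cube. Each $w_i$ is a positive bounded martingale. Values at time 1 are understood as limits.

Let $W=\sum_iw_i$ and $\Psi_t=\Psi(\theta_t,R_t)$. Since $\|R_0\|\le\epsilon$ and $\operatorname{tr}R_0=d$, we have $\Psi_0\le2d\epsilon<1$. Let $T$ be the first time $t<1$ at which $\theta_t=\eta$, $W_t=2$ or $\Psi_t=1$. Put $T=1$ if there is no such time.

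*Step 3: Stopping is unlikely.* Before $T$ we have $e^{\|R\|/\theta}\le1+\theta^{-2}\le\theta^{-3}$. Therefore
$$d\langle u,Ru\rangle\le3d|u|^2\theta\log(1/\theta)\le\ell\mu .$$
Since $\theta\log(1/\theta)\ge\epsilon$ there, (3) gives $\omega\le\dot\theta/2$. Lemma 1 now yields
$$\|C\|\le\dot\theta,\qquad\operatorname{tr}C\le3\ell\dot\theta.\tag{5}$$
By the Cauchy–Schwarz inequality, for all real $a_1,\dots,a_n$,
$$\Big|\sum_iw_i\chi_ia_i\psi_i\Big|^2\le\dot\theta\sum_iw_ia_i^2.\tag{6}$$
Taking $a_i=1$ gives $d\langle W\rangle\le2\,d\theta$, and hence $\mathbb E_{\mathbb Q}(W_T-1)^2\le2\eta$.

Next, $dR=\sum_k\Lambda_k\,dB^k$ with $\Lambda_k=\sum_iw_i\chi_i\psi_{i,k}\Pi_i$. For $z\in\mathbb R^N$, apply (6) with $a_i=(\Pi_iz)_j$ and sum over $j$. This gives $\sum_k|\Lambda_kz|^2\le\dot\theta\langle z,Rz\rangle$, that is, $\sum_k\Lambda_k^2\preceq\dot\theta R$. As $\operatorname{tr}R\le2d$, Lemma 2 bounds the drift of $\Psi_t$ by $54d\,\dot\theta$. Localization and Fatou's lemma give
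$$\mathbb E_{\mathbb Q}\Psi_T\le2d\epsilon+54d(\eta-\epsilon)\le54d\eta.$$

Finally, $\theta$ reaches $\eta$ with probability at most $\eta$, by (2) and (4). Markov's inequality for the other two stopping conditions gives
$$\mathbb Q(T<1)\le\eta+2\eta+54d\eta\le57d\eta.\tag{7}$$

*Step 4: Large weights carry little mass.* Let $T_i$ be the minimum of $T$ and the first time at which $w_i=n^{-1/2}$. The process
$$F_i=w_i\log(nw_i)-w_i+1/n$$
is nonnegative, starts at zero and has drift at most $w_i|\psi_i|^2/2$. By (5), $\sum_i\mathbb E_{\mathbb Q}F_i(T_i)\le3\ell\eta/2$. On $\{T_i<T\}$ we have $F_i(T_i)\ge(\frac12\log n-1)w_i(T_i)\ge\ell\,w_i(T_i)$. Thus
$$\sum_i\mathbb E_{\mathbb Q}[w_i(T_i);\,T_i<T]\le3\eta/2.\tag{8}$$

*Step 5: Conclusion.* Before $T_i$ we have $\chi_i=1$, so the process $w_i(t)p_i(t,Z_t)$ has drift $w_i\langle\nabla p_i,u+\psi_i\rangle$. This vanishes by (1), since $\nabla p_i\in H_i$. The stopped process is therefore a bounded martingale.

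As $t\uparrow1$, we have $p_i(t,Z_t)\to\mathbf 1(\Pi_iZ_1\in A_i)$ almost surely under $\mathbb P$, hence also under $\mathbb Q$, where the limit is zero. Optional stopping, (7) and (8) give
$$\alpha\le\sum_iw_i(0)p_i(0,0)\le\sum_i\mathbb E_{\mathbb Q}[w_i(T_i);\,T_i<T]+\mathbb E_{\mathbb Q}[W_T;\,T<1]\le\tfrac32\eta+114d\eta<\alpha.$$
This is a contradiction. □

### 3.2 The Gaussian Case

**Assumptions.** Let $\rho(k)$ be the largest correlation between a linear function of $X_0$ and a linear function of $X_k$. For scalar observations, it is the absolute value of the autocorrelation.

**(A3)** $\boldsymbol X$ is a Gaussian process in $\mathbb R^d$, the covariance of $X_0$ is nonsingular, and $\limsup_{k\to\infty}\rho(k)<1$.

**(A4)** $\mathbb E[G_0^2]<\infty$.

Neither assumption involves the features or the weights.

**Main result.**

**Theorem 2.** *Suppose that* (A1)–(A4) *hold.*

*(i) The series*
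$$\sigma^2=\sum_{k\in\mathbb Z}\mathbb E\big[\operatorname{Cov}_{\boldsymbol X}(g(X_0,Y_0),g(X_k,Y_k))\big]$$
*converges absolutely, and $\sigma_n^2(\boldsymbol X)/n\to\sigma^2$ almost surely.*

*(ii) Almost surely,*
$$\frac{S_n-\mathbb E_{\boldsymbol X}S_n}{\sqrt n}\;\Big|\;\boldsymbol X\ \xrightarrow{d}\ \mathcal N(0,\sigma^2).$$

*(iii) We have $\sigma^2>0$ unless $g(X_0,y)$ almost surely does not depend on $y$.*

**Proofs.** We use three more lemmas. For a Borel set $A$, put
$$q_A(n)=\mathbb P(X_1\notin A,\dots,X_n\notin A),\qquad q_A(0)=1.$$

**Lemma 3.** *Under* (A2) *and* (A3)*, if $\mathbb P(X_0\in A)>0$, then $q_A(n)=O(n^{-K})$ for every $K$.*

*Proof.* After an affine change of coordinates, $X_0$ is standard Gaussian. Choose $k_0\ge1$ and $\rho\in(0,1)$ with $\rho(k)\le\rho$ for all $k\ge k_0$. Represent $X_{ik_0}=O_iZ$ for $1\le i\le n$, where $Z$ is standard Gaussian and $O_iO_i^T=I_d$.

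Then $\Pi_i=O_i^TO_i$ is a projection of rank $d$, and $X_{ik_0}$ is a function of $\Pi_iZ$. For $i\ne j$, we have $\|\Pi_i\Pi_j\|=\|O_iO_j^T\|\le\rho$.

By Wick's formula, $\operatorname{Cov}(|X_s|^2,|X_t|^2)$ is twice the squared Hilbert–Schmidt norm of $\mathbb E[X_sX_t^T]$. In particular it is nonnegative, and
$$\Big\|\frac1n\sum_i\Pi_i\Big\|^2\le\frac1{n^2}\sum_{i,j}\operatorname{tr}(\Pi_i\Pi_j)\le\frac1{2n^2}\operatorname{Var}\Big(\sum_{t=1}^{nk_0}|X_t|^2\Big).$$
This tends to zero by the mean ergodic theorem. Theorem 1 gives $q_A(nk_0)\le n^{-K}$ for large $n$, and $q_A$ is nonincreasing. □

**Lemma 4.** *If $0<a<1$ and $A=\{\phi\ge a\}$, then*
$$\mathbb E\Delta_{0,n}\le\sum_{j\ge1}j(1-a)^{j-1}q_A(\lfloor n/j\rfloor).$$

*Proof.* Suppose that $X_1,\dots,X_n$ visit $A$ exactly $j-1$ times. Then $\Delta_{0,n}\le(1-a)^{j-1}$, and one of $j$ fixed disjoint blocks of length $\lfloor n/j\rfloor$ contains no visit. □

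The last lemma is a version of the martingale approximation of Gordin (1969).

**Lemma 5.** *Under* (A1) *and* (A2)*, the conclusions of Theorem 2 hold whenever*
$$\sum_{k\ge0}\mathbb E[G_0G_k\Delta_{0,k}]<\infty.\tag{9}$$

*Proof.* Let $\bar g_t=g(X_t,Y_t)-\mathbb E_{\boldsymbol X}g(X_t,Y_t)$. Proposition 1 gives $|\mathbb E_{\boldsymbol X}[\bar g_s\bar g_t]|\le2G_sG_t\Delta_{s,t}$ for $s\le t$, so the series for $\sigma^2$ converges absolutely. Define
$$h_s=\sum_{t\ge s}\mathbb E_{\boldsymbol X}[\bar g_t\mid Y_s],\qquad D_t=h_{t+1}-h_t+\bar g_t.$$
The series converges almost surely, because $G_t=o(t)$ and $\Delta_{s,t}$ decays exponentially. Since $\mathbb E_{\boldsymbol X}[h_{t+1}\mid Y_t]=h_t-\bar g_t$, the $D_t$ are martingale differences given $\boldsymbol X$. Moreover,
$$S_n-\mathbb E_{\boldsymbol X}S_n=\sum_{t=1}^nD_t+h_1-h_{n+1}.\tag{10}$$

Put $v_t=\mathbb E_{\boldsymbol X}h_t^2$ and $c_t=\mathbb E_{\boldsymbol X}[2h_t\bar g_t-\bar g_t^2]$. Then $v_t$ is finite, $c_t$ is integrable with mean $\sigma^2$, and
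$$\mathbb E_{\boldsymbol X}D_t^2-c_t=v_{t+1}-v_t .$$
Average this identity over $t=1,\dots,n$. By the ergodic theorem, the left side converges almost surely to $\mathbb ED_0^2-\sigma^2\in(-\infty,\infty]$. By stationarity, the right side tends to zero in probability. Hence $\mathbb ED_0^2=\sigma^2$, and $v_n=o(n)$ almost surely. Together with (10), this proves (i).

For (ii), it remains to apply the martingale Central Limit Theorem (Hall and Heyde, 1980, Corollary 3.1) given $\boldsymbol X$. It requires the Lindeberg condition and convergence in probability of the averages of $Q_t=\mathbb E_{\boldsymbol X}[D_t^2\mid Y_t]$ to $\sigma^2$. The first follows by applying the ergodic theorem to $\mathbb E_{\boldsymbol X}[D_t^2;|D_t|>c]$ and letting $c\to\infty$. For the second, Proposition 1 gives, for all $c,k\in\mathbb N$,
$$\operatorname{Var}_{\boldsymbol X}\Big(\frac1n\sum_{t=1}^n(Q_t\wedge c)\Big)\le4c^2\Big(\frac kn+\frac1n\sum_{s=1}^n\Delta_{s,s+k}\Big).$$
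The right side tends to $4c^2\mathbb E\Delta_{0,k}$, which is arbitrarily small for large $k$. So the truncated averages converge to $\mathbb E[Q_0\wedge c]$ in conditional probability. The conditional mean of the remainder converges to $\mathbb E(Q_0-c)^+$. Letting $c\to\infty$ proves (ii).

If $\sigma^2=0$, then every $D_t$ vanishes. View $h_t$ and $\bar g_t$ as functions of $Y_t$. All pairs of consecutive states have positive conditional probability, so $h_{t+1}(j)=h_t(i)-\bar g_t(i)$ for all $i,j,t$. Thus every $h_t$ is constant, and so is every $\bar g_t$. This proves (iii). □

*Proof of Theorem 2.* Choose $a\in(0,1)$ with $\mathbb P(\phi(X_0)\ge a)>0$. Since $\lfloor n/j\rfloor+1\ge(n+1)/j$, Lemmas 3 and 4 give
$$\mathbb E\Delta_{0,n}=O(n^{-K})\quad\text{for every }K.\tag{11}$$
Take $k_0$ and $\rho$ as in Lemma 3. For $k\ge k_0$ and nonnegative functions $F,F'$, Gaussian hypercontractivity (Nelson, 1973) states that
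$$\mathbb E[F(X_0)F'(X_k)]\le\|F(X_0)\|_{1+\rho}\,\|F'(X_k)\|_{1+\rho}.$$
Hence $\|G_0G_k\|_{2/(1+\rho)}\le\mathbb EG_0^2$. By Hölder's inequality and $\Delta_{0,k}\le1$,
$$\mathbb E[G_0G_k\Delta_{0,k}]\le\mathbb E[G_0^2]\,(\mathbb E\Delta_{0,k})^{(1-\rho)/2}.$$
This is summable by (11), and each term with $k<k_0$ is at most $\mathbb EG_0^2$. So (9) holds and Lemma 5 applies. □

### 3.3 Discussion

**Long memory.** A stationary Gaussian process with nonsingular marginal covariance satisfies (A2) and (A3) as soon as its covariances tend to zero, however slowly. This includes fractional Gaussian noise with any Hurst index.

**The unconditional case.** The limit in Theorem 2 does not depend on $\boldsymbol X$. Suppose that $(\mathbb E_{\boldsymbol X}S_n-\mathbb ES_n)/\sqrt n$ converges in law to $\mathcal N(0,\tau^2)$. Conditioning the characteristic function on $\boldsymbol X$ then shows that $(S_n-\mathbb ES_n)/\sqrt n$ converges to $\mathcal N(0,\sigma^2+\tau^2)$. Thus Theorem 3 of Sinn and Chen (2013) also extends to the present setting.

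### 3.4 The General Case

Without Gaussianity, what matters is how long the observations can stay in a rare set. The sufficiency part of the next theorem is close to the conditions of Kifer (1998) and Auer (2026). The converse shows that the condition is exact.

**Theorem 3.** *Under* (A2)*, the following are equivalent.*

*(a) The conclusions of Theorem 2 hold for every Conditional Markov Chain satisfying* (A1) *and every bounded $g$.*

*(b) There is $\gamma>0$ such that $\sum_{n\ge1}\mathbb P(X_1,\dots,X_n\in B)<\infty$ for every Borel set $B$ with $\mathbb P(X_0\in B)<\gamma$.*

For the converse we use the *switching model*. It has $\mathcal Y=\{-1,1\}$, $g(x,y)=y$, and one feature $J(x)\mathbf 1(i=j)$ of weight 1, where $J\ge0$. We use its cluster representation (Fortuin and Kasteleyn, 1972). Given $\boldsymbol X$, link each $t-1$ to $t$ independently with probability $\beta_t=\tanh(J(X_t)/2)$, and give the clusters independent fair signs. This produces the correct transition probabilities. The conditional law of $S_n$ is symmetric, and $\mathbb E_{\boldsymbol X}[Y_sY_t]=\prod_{s<r\le t}\beta_r$.

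*Proof of Theorem 3.* Assume (b), and choose $a\in(0,1)$ with $\mathbb P(\phi(X_0)<a)<\gamma$. Summing Lemma 4 over $n$ gives
$$\sum_{n\ge0}\mathbb E\Delta_{0,n}\le\sum_{j\ge1}j^2(1-a)^{j-1}\sum_{k\ge0}q_A(k)<\infty.$$
Lemma 5 then gives (a).

If (b) fails, there are sets $B_j$ with $\mathbb P(X_0\in B_j)\le2^{-j}$ for which the series diverges. Choose finite constants $J_j>0$ with
$$\sum_{n\ge1}\tanh(J_j/2)^n\,\mathbb P(X_1,\dots,X_n\in B_j)\ge j .$$
By the Borel–Cantelli lemma, $J=\sum_jJ_j\mathbf 1_{B_j}$ is finite outside a null set, on which we redefine it as zero. In the resulting switching model,
$$\sum_{k\ge1}\mathbb P(0\text{ and }k\text{ share a cluster})=\infty.$$

Let $V_n$ count the pairs in $[1,n]^2$ that share a cluster. The links form an ergodic process, being a function of $\boldsymbol X$ and an independent i.i.d. sequence. Hence $V_n/n\to\infty$ almost surely.

Given the links, $S_n$ is a weighted sum of fair signs, with variance $V_n$ and fourth moment at most $3V_n^2$. By the Paley–Zygmund inequality, $S_n^2\ge V_n/2$ with probability at least $1/12$. So the conditional laws of $S_n/\sqrt n$ are almost surely not tight, and (a) fails. □

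## 4 ESTIMATION OF THE ASYMPTOTIC VARIANCE

Algorithm 1 of Sinn and Chen (2013) resamples the latent states $M$ times from a finite chain on $[1,n]$. Let $S_n'$ be the partial sum along such a chain. The output $\hat\sigma^2_{n,M}$ is the sample variance of $S_n'$ divided by $n$.

**Theorem 4.** *Under* (A1)–(A4)*, almost surely*
$$\lim_{n\to\infty}\lim_{M\to\infty}\hat\sigma_{n,M}^2=\sigma^2,\qquad \mathbb E_{\boldsymbol X}S_n'-\mathbb E_{\boldsymbol X}S_n=o(\sqrt n).$$

*Proof.* The inner limit is $\operatorname{Var}_{\boldsymbol X}(S_n')/n$. It therefore suffices to construct a coupling with $\mathbb E_{\boldsymbol X}(S_n-S_n')^2=o(n)$. We change the two boundary vectors one at a time, using Proposition 1.

Changing the left vector causes a mean square error of at most $8\sum_{1\le s\le t<\infty}G_sG_t\Delta_{1,t}$. This is almost surely finite.

Changing the right vector causes a mean square error of at most $8\sum_{t=1}^n\zeta_t\Delta_{t,n}$, where $\zeta_t=\sum_{s\le t}G_sG_t\Delta_{s,t}$. The sequence $\zeta_t$ is stationary, and it is integrable by (9). For fixed $k$,
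$$\sum_{t=1}^n\zeta_t\Delta_{t,n}\le\sum_{t=1}^n\zeta_t\Delta_{t,t+k}+\sum_{n-k<t\le n}\zeta_t=n\,\mathbb E[\zeta_0\Delta_{0,k}]+o(n).$$
By dominated convergence, the expectation tends to zero as $k\to\infty$. □

When $\sigma^2>0$, the test of Sinn and Chen, which standardizes $S_n$ by the resampled mean and variance, therefore keeps its asymptotic level.

## 5 A COUNTEREXAMPLE

The bound on the correlations in (A3) cannot be removed, even if other normalizations are allowed.

**Theorem 5.** *There are an ergodic real Gaussian process and a switching model with continuous $J$ such that, almost surely, the conditional laws of $S_n/\sigma_n(\boldsymbol X)$ converge along a subsequence to the uniform law on $\{-1,1\}$. Consequently, no centering and scaling gives a nondegenerate normal limit.*

*Proof.* We use Baire's theorem, a familiar source of counterexamples to limit theorems (Volný, 1990). Consider pairs $(r,J)$, where $r$ is the autocorrelation of a standardized stationary Gaussian process and $J:\mathbb R\to[0,\infty)$ is continuous. With pointwise convergence of $r$ and locally uniform convergence of $J$, these pairs form a completely metrizable space.

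The ratio $\kappa_n=\mathbb E_{\boldsymbol X}|S_n|/\sigma_n(\boldsymbol X)\le1$ is a continuous function of $(\beta_2,\dots,\beta_n)\in[0,1]^{n-1}$. Let $\mathcal O_k$ be the set of pairs with
$$\mathbb P\Big(\sup_{n\ge k}\kappa_n>1-\frac1k\Big)>1-2^{-k},\qquad \inf_{n\ge k}\frac1n\sum_{t=1}^nr(t)^2<\frac1k.\tag{12}$$
The law of $(\beta_t)$ depends continuously on $(r,J)$, and the event in (12) is open in $[0,1]^{\mathbb Z}$. So $\mathcal O_k$ is open.

To prove that it is dense, fix $(r,J)$. Approximate the spectral measure of $r$ by a symmetric probability measure whose support is the set of all $N$th roots of unity. Its correlation sequence $r_0$ has period $N$, and the matrix $(r_0(a-b))_{0\le a,b<N}$ is nonsingular. Let $\xi$ be a centered Gaussian process in $\mathbb R^N$ with
$$\mathbb E[\xi_a(s)\xi_b(s')]=r_0(a-b)\frac{\sin(s-s')}{s-s'}.$$
Its paths are analytic, because its spectrum is bounded. The sequence $X_t=\xi_{t\bmod N}(t/L)$ is stationary, with correlations
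$$r_L(t)=r_0(t)\frac{\sin(t/L)}{t/L}.$$
These satisfy the second condition in (12), and $r_L\to r_0$ as $L\to\infty$.

Fix a large level $v$ and put $J_c(x)=J(x)+c(x-v)^+$. This function is close to $J$, uniformly in $c\ge0$. First take $c=\infty$, meaning that $\beta_t=1$ whenever $X_t>v$. The vectors $\xi(\pi j)$ are i.i.d. and nondegenerate, so
$$s_0=\inf\{s\ge0:\min_a\xi_a(s)>v\}$$
is almost surely finite. The zeros of each $\xi_a-v$ are isolated. Hence $\min_a\xi_a>v$ on some interval $(s_0,s_1]$, and $\min_a\xi_a<v$ at all but finitely many points of $[0,s_0]$.

All times in $(s_0L,s_1L]$ belong to one cluster. For $0\le s<s'\le s_0$, on the other hand, the interval $(sL,s'L)$ contains order $L$ times at which $\beta_t$ is bounded away from 1. Thus $\mathbb E_{\boldsymbol X}[Y_{\lfloor sL\rfloor}Y_{\lfloor s'L\rfloor}]\to0$, and dominated convergence gives $\mathbb E_{\boldsymbol X}S_{\lfloor s_0L\rfloor}^2=o(L^2)$.

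So $|S_{\lfloor s_1L\rfloor}|/L$ tends to $s_1-s_0$ in conditional mean square, and $\kappa_{\lfloor s_1L\rfloor}\to1$ almost surely. The first condition in (12) therefore holds for large $L$. By Fatou's lemma, it still holds for that $L$ and a large finite $c$. Hence $\mathcal O_k$ is dense.

Choose a pair in $\bigcap_k\mathcal O_k$. By Wiener's lemma its spectral measure has no atoms, which makes the Gaussian process ergodic (Cornfeld et al., 1982, Chapter 14). By the Borel–Cantelli lemma, $\limsup_n\kappa_n=1$ almost surely. The conditional laws are symmetric, and
$$\mathbb E_{\boldsymbol X}\Big(\frac{|S_n|}{\sigma_n(\boldsymbol X)}-1\Big)^2=2-2\kappa_n.$$
This proves the first claim. The second follows from the convergence of types theorem. □

## 6 CONCLUSIONS

For ergodic Gaussian observations with $\limsup\rho(k)<1$, the conditional Central Limit Theorem and the resampling test are valid for every choice of features. In this class, long memory can alter the rate and the type of the limit only through the conditional means. When $\limsup\rho(k)=1$, the theorem can fail.

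Two questions remain open. One is the optimal dependence of $K$ on $\epsilon$ in Theorem 1, where the proof gives $K$ of order $\log\log(1/\epsilon)$. The other is to determine from the spectral measure which Gaussian processes with $\limsup\rho(k)=1$ satisfy the criterion of Theorem 3.
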